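# A Short Proof of Finite Sample Convergence to Protected User Consent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction in a setting where users may withhold some of their features. Leemann, Pawelczyk, Eberle and Kasneci proposed Protected User Consent (PUC) as the target for such predictions, together with a data augmentation scheme for learning it. Their main convergence theorem bounds the expected squared distance to PUC by $2^r|\mathcal X|^2(\sigma_{\max}^2+\mu_{\max}^2)/N+\mathcal O(N^{-2})$, for $N$ samples, $r$ optional features and a finite feature space $\mathcal X$. We prove this theorem from two observations. The augmentation weight cancels the probability of each erasure pattern, and the $k$ samples that share a feature vector each have expected leave-one-out error at most $\max(\sigma_{\max}^2,\mu_{\max}^2)/k$. The proof uses no sample splitting, binomial moments or matrix inequalities. Under the original assumptions, it gives the stronger bound $2^r|\mathcal X|\max(\sigma_{\max}^2,\mu_{\max}^2)/(N+1)$.

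## 1 Introduction

Data protection law increasingly lets people choose what they disclose to an automated decision system. Take a health insurer that requires each applicant's age and also accepts an optional fitness score. If mostly fit applicants submit the score, an ordinary pricing model learns that a blank field signals high costs. An applicant who declines to answer is then charged for declining.

Leemann et al. (2024) address this problem with *Protected User Consent* (PUC). An applicant is compared with everyone whose record contains the information that the applicant supplied, whether or not it contains more. They also give an augmentation scheme, PUCIDA, for learning this predictor from data.

Their analysis culminates in a finite sample convergence theorem (their Theorem 4), which is the subject of this paper. Its proof first identifies the optimal predictor on the augmented data (their Theorem 3). A separate rejection sampling argument compares the augmented and original distributions. The sample is then split into one batch per feature vector, and the error in each batch is bounded through a bias–variance calculation and a cited formula for inverse binomial moments.

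**Contribution.** We give a shorter proof of this entire chain.

- **Augmentation.** One identity yields both the optimal predictor and the comparison of distributions (Theorem 1).
- **Analysis.** One symmetry argument yields the convergence theorem. The bound is smaller by a factor of at least $|\mathcal X|$ and has no remainder term (Theorem 2).
- **Scope.** The same argument covers the original batched estimator and exhaustive augmentation (Corollaries 1 and 2).

The complete proof is in Appendices A.1 and A.2 and invokes no result from the literature.

## 2 Related Work

Three lines of work are closest to ours.

**Prediction with Optional or Missing Features.** The setting, PUC, PUCIDA and the use of a cell average with denominator "count plus one" are all due to Leemann et al. (2024). We know of no later proof of their convergence theorem. Risk bounds for pattern-by-pattern regression (Ayme et al. 2022) concern a different target, which conditions on the exact set of missing entries.

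**Partitioning Estimates.** Averaging labels within cells is classical (Györfi et al. 2002, Chapter 4). The textbook analysis treats empty cells separately and bounds the variance in the other cells by an inverse binomial moment (their Lemma 4.1). Our argument needs neither step, and it never uses the distribution of a cell count.

**Leave-One-Out Analysis.** Adding an independent sample and averaging over which sample is held out is an old device, and we borrow it. Forster and Warmuth (2002) use it for linear regression, and Mourtada, Vaškevičius and Zhivotovskiy (2021) cover labels with bounded conditional second moment. Closest to our argument is the analysis of ridge regression by Mourtada and Rosasco (2022). Our estimator is ridge regression on one-hot features, and our Lemma 1 is a scalar form of their exchangeability idea. Their general proof uses the Sherman–Morrison identity, operator convexity and separate lemmas for bias and variance. In our setting a single second moment replaces these steps.

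These general results already give order $|\mathcal X|/N$ on the training distribution. Our contribution is the short proof, and we do not claim that rate as new.

## 3 Problem Formulation

### 3.1 Formalization and Notation

A *record* $x=(b,z^*)\in\mathcal X$ consists of base features $b$ and $r$ optional entries, each of which is either a value or N/A. Let $I(x)\subseteq\{1,\dots,r\}$ be the set of disclosed entries. This set carries the same information as the availability vector of Leemann et al. The pair $(X,Y)$ of a record and its real label has distribution $p$.

For $S\subseteq I(x)$, let $x_S$ be the record obtained by erasing all optional entries outside $S$. We write $x'\succeq x$, and say that $x'$ *extends* $x$, if $x=x'_S$ for some $S\subseteq I(x')$. Every record extends itself.

For a loss $\mathcal L$, let $\mathbb F^{\mathcal L}_p[Y\mid\cdot\,]$ denote the prediction that minimizes the conditional expected loss. As in the source paper, it is assumed to be unique and finite. For the squared loss it is the conditional mean.

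**Definition 1** (PUC; Leemann et al. 2024). *The PUC predictor is*

$$f^*_{\mathrm{PUC}}(x)=\mathbb F^{\mathcal L}_p[\,Y\mid X\succeq x\,].$$

*Explicitly, with $S=I(x)$, the conditioning is on $I(X)\supseteq S$ and $X_S=x$.*

### 3.2 Desiderata

The definition is motivated by the case $r=1$. Let $f_0(b)=\mathbb F^{\mathcal L}_p[Y\mid b]$ be the best predictor that uses only base features. The *Availability Inference Restriction* (AIR) requires that, on users who withhold the optional feature, a model depends only on $b$ and has expected loss no smaller than that of $f_0$. Subject to this restriction, the overall loss should be minimal.

**Proposition 1** (Leemann et al. 2024, Theorem 1 and Corollary 1). *For $r=1$, the predictor $f^*_{\mathrm{PUC}}$ has minimal expected loss among predictors satisfying AIR. In particular, its loss is at most that of $f_0$.*

The original proof of optimality is already immediate from the definitions. We include the argument in Appendix A.4 for completeness, and nothing below depends on it.

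## 4 Implementing Protected User Consent

We first identify what a model learns from augmented data, and then how quickly it learns it. All proofs are in Appendix A.

### 4.1 The Augmented Distribution

PUCIDA draws a labeled record from $p$ reweighted in proportion to $2^{|I(x)|}$. It then erases each disclosed optional entry independently with probability $1/2$. Let $\bar p$ be the resulting distribution, and let

$$W=\mathbb E_p\big[2^{|I(X)|}\big]\le 2^r$$

be the normalizing constant of the weights. The first result holds for both discrete and continuous features.

**Theorem 1** (Augmentation). *We have $p\le 2^r\bar p$ as measures. For $\bar p$-almost every $x$, the law of $Y$ given $X=x$ under $\bar p$ equals the law of $Y$ given $X\succeq x$ under $p$. Consequently, for every loss,*

$$\mathbb F^{\mathcal L}_{\bar p}[\,Y\mid X=x\,]=f^*_{\mathrm{PUC}}(x).$$

This contains Theorem 3 and Lemma 2 of Leemann et al.

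### 4.2 Theoretical Analysis

From now on, $\mathcal X$ is finite and $\mathcal L$ is the squared loss. For a predictor $\hat f$ trained on random data, put

$$\text{PUC-Gap}^2(\hat f,p)=\sum_x p(x)\,\mathbb E\big[(\hat f(x)-f^*_{\mathrm{PUC}}(x))^2\big].$$

The expectation is over the training data, as in Appendix D.7 of the source paper. All sums and maxima over $x$ are restricted to $\bar p(x)>0$. By Theorem 1, this includes every $x$ with $p(x)>0$.

Given labeled records $(X_i,Y_i)$, we use the estimator

$$\hat\mu(x)=\frac{\sum_i Y_i\,\mathbf 1\{X_i=x\}}{1+\sum_i\mathbf 1\{X_i=x\}},\tag{1}$$

which requires no knowledge of the distribution.

**Theorem 2** (Finite Sample Convergence). *Suppose that $\mu(x)=\mathbb E_{\bar p}[Y\mid X=x]$ and $\sigma^2(x)=\operatorname{Var}_{\bar p}[Y\mid X=x]$ are finite. Put*

$$\mu_{\max}^2=\max_x\mu(x)^2,\qquad \sigma_{\max}^2=\max_x\sigma^2(x),\qquad v=\max(\sigma_{\max}^2,\mu_{\max}^2).$$

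*If $\hat\mu$ is computed from $N\ge1$ independent samples from $\bar p$, then*

$$\text{PUC-Gap}^2(\hat\mu,p)=\mathbb E_{X\sim p,\ \mathrm{data}}\big[(\hat\mu(X)-\mu(X))^2\big]\le\frac{2^r|\mathcal X|\,v}{N+1}.$$

The right side is at most $2^r|\mathcal X|^2(\sigma_{\max}^2+\mu_{\max}^2)/N$, so Theorem 4 of Leemann et al. follows in full. Their theorem asserts that a suitable estimator exists. The particular estimator in their proof is also covered.

**Corollary 1** (Batched Estimator). *In the setting of Theorem 2, compute each $\hat\mu(x)$ from its own batch of $\lfloor N/|\mathcal X|\rfloor$ samples. Then $\text{PUC-Gap}^2(\hat\mu,p)\le 2^r|\mathcal X|^2v/(N+1)$.*

The second factor $|\mathcal X|$ in the original bound thus comes from batching. Batching makes the cell estimates independent, which is unnecessary because we only add their expected errors.

**Practical considerations.** Leemann et al. also use *exhaustive augmentation*, which replaces each original pair $(X_i,Y_i)$ by all pairs $((X_i)_S,Y_i)$ with $S\subseteq I(X_i)$. These rows are dependent, so their convergence theorem does not apply. Our argument treats one cell at a time and still applies.

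**Corollary 2** (Exhaustive Augmentation). *Under the moment assumptions of Theorem 2, apply (1) to the exhaustive augmentation of $N$ independent samples from $p$. Then $\text{PUC-Gap}^2(\hat\mu,p)\le|\mathcal X|\,v/(N+1)$.*

## 5 Conclusion and Future Work

Finite sample convergence to PUC follows from one cancellation and one symmetry argument. The shorter proof also improves the bound and extends to exhaustive augmentation, where the factor $2^r$ disappears.

Like the original result, our bound holds in expectation and concerns finite feature spaces. It would be useful to have equally direct proofs of high-probability bounds, and of bounds for models that share information between cells.

## A Proofs

### A.1 Proof: The Augmented Distribution (Theorem 1)

A record $x$ receives weight $2^{|I(x)|}/W$ and is then turned into each $x_S$, $S\subseteq I(x)$, with probability $2^{-|I(x)|}$. The powers of two cancel. Hence, for every measurable $h\ge0$,

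$$W\,\mathbb E_{\bar p}[h(X,Y)]=\mathbb E_p\Big[\sum_{S\subseteq I(X)}h(X_S,Y)\Big].\tag{2}$$

Keeping only the term $S=I(X)$ gives $p\le W\bar p\le2^r\bar p$.

Now fix $S$, and let $h$ vanish on records whose disclosed set is not $S$. Only the term $S$ survives in (2). So the law of $(X,Y)$ under $\bar p$, restricted to $I(X)=S$, is proportional to the law of $(X_S,Y)$ under $p$, restricted to $I(X)\supseteq S$. Proportional joint laws have the same conditional law of the label given the record, and therefore the same loss minimizers. $\square$

### A.2 Proof: Finite Sample Convergence (Theorem 2)

We first bound the error in one cell. The variable $D$ indicates whether a sample falls into that cell.

**Lemma 1.** *Let $(D_i,Y_i)_{i=1}^N$, $N\ge0$, be independent copies of $(D,Y)$, where $D\in\{0,1\}$ and $q=\mathbb P(D=1)>0$. Suppose that, given $D=1$, the label has variance at most $v$ and mean $m$ with $m^2\le v$. Then $\hat m=\sum_iD_iY_i\big/\big(1+\sum_iD_i\big)$ satisfies*

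$$q\,\mathbb E\big[(\hat m-m)^2\big]\le\frac{v}{N+1}.$$

**Proof.** Add an independent copy $(D_0,Y_0)$, and put $H=\{i\in\{0,\dots,N\}:D_i=1\}$. Let $\hat m_i$ be the estimate computed from the $N$ pairs other than pair $i$. For $i\in H$, its denominator is $|H|$, so

$$|H|\,(\hat m_i-m)=-m+\sum_{j\in H\setminus\{i\}}(Y_j-m).$$

Given $H$, the variables $Y_j-m$ with $j\in H$ are independent and centered. The right side is therefore a sum of $|H|$ orthogonal terms, counting the constant $-m$, and each has second moment at most $v$. Thus $\mathbb E[(\hat m_i-m)^2\mid H]\le v/|H|$ for every $i\in H$. Summing over $H$ and taking expectations gives

$$v\ \ge\ \mathbb E\Big[\sum_{i=0}^N D_i\,(\hat m_i-m)^2\Big]=(N+1)\,q\,\mathbb E\big[(\hat m-m)^2\big].$$

The equality holds because each $\hat m_i$ is independent of $D_i$ and has the same law as $\hat m$. $\square$

**Proof of Theorem 2.** By Theorem 1, $f^*_{\mathrm{PUC}}=\mu$ and $p\le2^r\bar p$. For each $x$, apply Lemma 1 with $D_i=\mathbf 1\{X_i=x\}$, so that $q=\bar p(x)$ and $m=\mu(x)$. Then

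$$\text{PUC-Gap}^2(\hat\mu,p)\le2^r\sum_x\bar p(x)\,\mathbb E\big[(\hat\mu(x)-\mu(x))^2\big]\le\frac{2^r|\mathcal X|\,v}{N+1}.\qquad\square$$

### A.3 Proof: Batched and Exhaustive Variants (Corollaries 1 and 2)

For Corollary 1, apply Lemma 1 in the last display with $M=\lfloor N/|\mathcal X|\rfloor$ samples in place of $N$. The claim follows from $(M+1)|\mathcal X|\ge N+1$.

For Corollary 2, fix $x$. The $i$-th original sample contributes exactly one row with record $x$ if $X_i\succeq x$, and none otherwise. Hence $\hat\mu(x)$ is the estimate of Lemma 1 with $D_i=\mathbf 1\{X_i\succeq x\}$, and $q=p(X\succeq x)\ge p(x)$. By Theorem 1, the label has mean $\mu(x)$ and variance $\sigma^2(x)$ given $D_i=1$. Each $x$ therefore contributes at most $v/(N+1)$ to the gap. $\square$

### A.4 Proof: Optimality under AIR (Proposition 1)

If $x$ withholds the optional feature, every record with the same base features extends it, so $f^*_{\mathrm{PUC}}(x)=f_0(b)$. On these users, $f^*_{\mathrm{PUC}}$ attains exactly the smallest expected loss that AIR permits. If $x$ discloses the feature, only $x$ extends it, so $f^*_{\mathrm{PUC}}(x)$ minimizes the conditional loss given $X=x$. Adding the losses of the two groups proves optimality. The second claim follows because $f_0$ itself satisfies AIR. $\square$
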